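# Power spectra determine the commute-time exponents of graphs of long patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the polynomial order of the commute times on the nearest-neighbor graph of the $N$ overlapping patches of a signal. The signal consists of finitely many independent stationary segments of comparable lengths, with stretched-exponential tails and memory. It need not be Gaussian. The patch size is at least a power of $\ln N$, the number of neighbors tends to infinity, both are $N^{o(1)}$, and the autocorrelations satisfy a regularity condition. We prove that commute times inside a segment are $N^{\chi+o(1)}$, where $\chi\in[1,2]$ is given by an explicit formula in the power spectra and the two graph parameters. The fast and slow graph models of Taylor and Meyer correspond to $\chi=1$ and $\chi=2$, and every intermediate value occurs. The formula gives a necessary and sufficient condition for commute times to separate a fast segment from a slow one by a power of $N$. When they do, a low-dimensional spectral embedding at least squares the contrast, up to a factor $N^{o(1)}$.

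## 1. Introduction

**Problem statement and motivation.** Taylor and Meyer [14] proposed an explanation for the success of graph-based processing of patches. They model smooth patches by a banded *slow* graph and rough patches by an Erdős–Rényi *fast* graph. Commute times are roughly $N^2$ on the first and $N$ on the second, so an embedding that preserves them concentrates the fast patches.

These models are inferred from pictures of weight matrices. The two graphs are analyzed separately, and their fusion is only simulated. This leaves three questions about the graph that is actually built from a signal.

- Which signals are slow, and which are fast?
- Does the contrast survive when both kinds of patches belong to one graph?
- Why does keeping only a few eigenvectors increase it?

**Outline of our approach and results.** We answer these questions, up to factors $N^{o(1)}$, for piecewise stationary short-memory signals and long patches. The precise assumptions are (H1)–(H3) in section 4.1.

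A patch chooses its neighbors among its own time shifts and among accidental matches far away. Accidental matches are moderate deviations, and their frequency is governed by inner products of power spectra. We show that they act as the shortcuts of a small-world network, although overlapping patches make them strongly dependent.

Theorem 4.2 gives the resulting exponent for every segment. For a stationary signal with a positive, slowly decreasing autocorrelation, it yields two phase transitions, at patch sizes that differ by a factor of two. For a fast segment and a sufficiently slow one, with spectra $\hat r_{\mathcal F}$ and $\hat r_{\mathcal S}$, the contrast is a power of $N$ exactly when
$$\int \hat r_{\mathcal F}^{\,2}>\int \hat r_{\mathcal F}\,\hat r_{\mathcal S}.$$
Otherwise the fast segment short-circuits the slow one, as white noise always does. Theorem 4.4 quantifies the gain from truncating the embedding.

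**Organization.** Section 2 defines the graph and section 3 gives the intuition. The results are stated in section 4, illustrated in section 5 and discussed in section 6. The appendices contain the proofs.

## 2. Preliminaries and notation

A signal $x_1,\dots,x_{N+d-1}$ has the patches $\mathbf x_n=(x_n,\dots,x_{n+d-1})$, $1\le n\le N$. We identify a patch with its index and use the distance of [14],
$$\rho(n,m)=\left\|\frac{\mathbf x_n}{\|\mathbf x_n\|}-\frac{\mathbf x_m}{\|\mathbf x_m\|}\right\|.$$

**Definition 2.1.** Each patch *selects* its $\nu$ nearest other patches. To break ties, we add independent uniform variables on $[0,N^{-10}]$ to the distances before ranking them. The *patch-graph* $\Gamma$ joins $n$ and $m$ if either selects the other. This edge has weight $w_{n,m}=e^{-\rho^2(n,m)/\sigma^2}$, with $\sigma>0$ fixed, and $w_{n,n}=1$.

All edge weights lie in $[e^{-4/\sigma^2},1]$. Let $\mathbf W$ and $\mathbf D$ be the weight and degree matrices, $V=\operatorname{tr}\mathbf D$ the volume, and $\pi_n=\mathbf D_{n,n}/V$. Note that $N\le V\le(2\nu+1)N$. The energy of a function on the vertices and the effective resistance are
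$$\mathcal E(f)=\sum_{n<m}w_{n,m}(f(n)-f(m))^2,\qquad R_{n,m}=\sup_f\frac{(f(n)-f(m))^2}{\mathcal E(f)}.$$

**Definition 2.2.** The *commute time* $\kappa(n,m)$ is the expected duration of a round trip between $n$ and $m$ for the random walk $\mathbf D^{-1}\mathbf W$.

If $n$ and $m$ lie in a component of volume $V'$, then $\kappa(n,m)=V'R_{n,m}$ [5].

**Definition 2.3.** Let $\lambda_1,\dots,\lambda_{d'}$ be the $d'$ largest eigenvalues of $\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ that are smaller than $1$, with orthonormal eigenvectors $\phi_k$. The *truncated embedding* is
$$\Phi(n)=\left(\frac{\phi_k(n)}{\sqrt{\pi_n(1-\lambda_k)}}\right)_{k\le d'}.$$

Two patches are *near* if $|n-m|\le 2d$, and *far* otherwise. "With high probability" means with probability tending to one as $N\to\infty$. For a random $Y$, the statement $Y=N^{\chi+o(1)}$ means that $\ln Y/\ln N\to\chi$ in probability.

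## 3. Warm up: which patches are neighbors?

This section is heuristic. We measure similarity by
$$Z_{n,m}=\frac{\langle \mathbf x_n,\mathbf x_m\rangle}{\sqrt{2d\ln N}}.\tag{3.1}$$
Take independent patches from signals with autocorrelations $r_a$ and $r_b$. By Bartlett's formula [3], their inner product has variance about $dG_{ab}$, where $G_{ab}=\sum_jr_a(j)r_b(j)$. Hence $Z_{n,m}\ge z$ should have probability about $N^{-z^2/G_{ab}}$.

The best accidental matches of a patch of type $a$ therefore have $Z^2\approx\max_bG_{ab}$. They compete with the time shifts of the patch, for which $Z_{n,n+j}\approx r_a(j)\sqrt{d/(2\ln N)}$. The competition sets a threshold $T_a$: the patch selects $m$ roughly when $Z_{n,m}\ge\sqrt{T_a}$.

Far patches of types $a$ and $b$ are then joined with probability $N^{-\theta}$, where $\theta=\min(T_a,T_b)/G_{ab}$. This gives $N^{2-\theta}$ shortcuts, spaced $N^{\theta-1}$ apart in time. If the shortcuts connect the graph efficiently, resistances are of the order of this spacing, and commute times are of order $N^\theta$.

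## 4. A model for the signal and the analysis of its patch-graph

### 4.1. The signal model

The time axis is divided into a fixed number $A$ of intervals, or *segments*, each of length at least a constant times $N$. On segment $a$ we have $x_n=X^a_n$.

**(H1) Short memory.** The processes $X^1,\dots,X^A$ are independent and do not depend on $N$. Each has mean zero and variance one, and has the form $X^a_n=F_a\big((\xi^a_{n+k})_{k\in\mathbb Z}\big)$ with i.i.d. innovations $\xi^a_k$. For some $\gamma\in(0,1]$ and $C<\infty$,
$$\mathbb P(|X^a_0|>t)\le Ce^{-t^\gamma},\qquad \big\|X_0^a-\mathbb E[X_0^a\mid\xi^a_{-k},\dots,\xi^a_k]\big\|_2\le Ce^{-k^\gamma}.$$

This covers stable ARMA processes with Gaussian or bounded innovations. It also covers deterministic chaotic signals such as Hölder observables of the doubling map.

**(H2) Long patches.** We have $(\ln N)^{40/\gamma}\le d= N^{o(1)}$, $\nu\to\infty$ and $\nu=N^{o(1)}$.

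Let $r_a(j)=\mathbb EX^a_0X^a_j$ be the autocorrelation and $\hat r_a(\omega)=\sum_jr_a(j)e^{ij\omega}$ the power spectrum. Let $r_a^*(k)$ be the $k$-th largest of the numbers $\max(r_a(j),0)$, $j\in\mathbb Z\setminus\{0\}$.

**(H3) Regularity.** The limit
$$s_a=\lim_{N\to\infty}\frac{d\,r_a^*(\nu+k)^2}{2\ln N}\in[0,\infty]$$
exists and is the same for every fixed $k\in\mathbb Z$. If $s_a>0$, then $r_a(1)>0$.

We call $s_a$ the *slowness* of segment $a$. If $r_a$ is positive and decreasing in $|j|$, and $\nu=2L$, then $r^*_a(\nu)=r_a(L)$. White noise has slowness zero.

The *interior* $\Lambda_a$ of segment $a$ consists of the patches $n$ such that the samples $n-2d,\dots,n+3d-1$ lie in that segment. The remaining $O(d)$ patches form the *boundary* $\mathcal B$.

### 4.2. The main result

**Definition 4.1.** Set
$$G_{ab}=\sum_jr_a(j)r_b(j)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat r_a\hat r_b,\qquad G_a=\max_bG_{ab},\qquad T_a=\max(s_a,G_a),$$
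$$\theta_{ab}=\frac{\min(T_a,T_b)}{G_{ab}}\in[1,\infty],\qquad \chi_a=\min\Big(2,\ \min_b\theta_{ab}\Big).$$
The index $b$ ranges over all segments, including $a$. We call $\chi_a$ the *commute-time exponent* of segment $a$.

**Theorem 4.2.** *Assume (H1)–(H3). Let $a=b$ or $\theta_{ab}<2$, and put $\chi=\max(\chi_a,\chi_b)$. For every $\varepsilon>0$, with high probability,*

1. *$\kappa(n,m)\le N^{\chi+\varepsilon}$ for all $(n,m)\in\Lambda_a\times\Lambda_b$;*
2. *$\kappa(n,m)\ge N^{\chi-\varepsilon}$ for all but $o(N^2)$ of these pairs.*

*In particular, the average commute time over the pairs of $\Lambda_a$ is $\kappa_a=N^{\chi_a+o(1)}$.*

*Proof.* See appendix C. ∎

We now specialize to the situation that the fused graph of [14] is meant to describe.

**Corollary 4.3.** *Assume (H1)–(H3), with two segments $\mathcal S$ and $\mathcal F$ such that $s_{\mathcal S}>0=s_{\mathcal F}$. Let*
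$$\theta=\min\left(\frac{s_{\mathcal S}}{G_{\mathcal{SS}}},\ \frac{s_{\mathcal S}}{G_{\mathcal{SF}}},\ \frac{G_{\mathcal{FF}}}{G_{\mathcal{SF}}}\right).$$
*Then $\chi_{\mathcal F}=1$, $\chi_{\mathcal S}=\min(2,\max(1,\theta))$, and $\kappa_{\mathcal S}/\kappa_{\mathcal F}=N^{\chi_{\mathcal S}-1+o(1)}$. This ratio grows like a positive power of $N$ if and only if*
$$s_{\mathcal S}>\max(G_{\mathcal{SS}},G_{\mathcal{SF}})\quad\text{and}\quad G_{\mathcal{FF}}>G_{\mathcal{SF}}.\tag{4.1}$$

*Proof.* If $T_a=G_{ab}$ for some $b$, then $\theta_{ab}=1$, because $T_b\ge G_{ab}$. This gives $\chi_{\mathcal F}=1$. It also gives $\chi_{\mathcal S}=1$ when (4.1) fails, that is, when $\theta\le1$. If (4.1) holds, then $T_{\mathcal S}=s_{\mathcal S}$ and $T_{\mathcal F}=G_{\mathcal{FF}}$, so $\min_b\theta_{\mathcal Sb}=\theta$. ∎

### 4.3. The truncated embedding

Let $\kappa'_a$ be the average of $\|\Phi(n)-\Phi(m)\|^2$ over the pairs of distinct patches of $\Lambda_a$.

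**Theorem 4.4.** *Assume (H1)–(H3). For every segment, $\kappa_a'\le d'N^{2(\chi_a-1)+o(1)}$. Suppose moreover that $\chi=\max_a\chi_a>1$ and $A\le d'\le N^{2-\chi+o(1)}$. Then*
$$\max_{a:\,\chi_a=\chi}\kappa'_a=d'N^{2(\chi-1)+o(1)}.$$

*Proof.* See appendix D. ∎

In the setting of Corollary 4.3, under (4.1) and for $2\le d'\le N^{2-\chi_{\mathcal S}+o(1)}$, it follows that
$$\frac{\kappa'_{\mathcal S}}{\kappa'_{\mathcal F}}\ge N^{-o(1)}\left(\frac{\kappa_{\mathcal S}}{\kappa_{\mathcal F}}\right)^2.$$
This range contains the choices $d'=3$ and $d'\approx\ln N$ used in [14].

## 5. Examples

**One stationary signal.** Let $A=1$ and $\nu=2L$. Suppose that $r$ is positive and decreasing in $|j|$, with $r(j+1)/r(j)\to1$. Put
$$d_c=\frac{2\ln N}{r(L)^2}\sum_jr(j)^2 .$$
If (H1) and (H2) hold and $d/d_c\to\alpha$, then (H3) holds, and the average commute time is
$$\kappa=\begin{cases}N^{1+o(1)},&\alpha\le1,\\ N^{\alpha+o(1)},&1\le\alpha\le2,\\ N^{2+o(1)},&\alpha\ge2.\end{cases}$$
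Doubling the patch size thus turns a fast signal into a slow one. For instance, the hypotheses hold for Gaussian white noise filtered by $e^{-\sqrt{|j|}}$ and normalized, with $L=\lceil c\ln N\rceil$ and $0<\alpha<\infty$. In that case $d_c=\exp\Theta(\sqrt{\ln N})$.

**Two autoregressive segments.** Take Gaussian segments with $r_{\mathcal S}(j)=\alpha^{|j|}$ and $r_{\mathcal F}(j)=\beta^{|j|}$, where $|\beta|<\alpha<1$. Choose $\tau\in(|\beta|,\alpha)$, $\nu=\lfloor\sqrt{\ln N}\rfloor$ and $d=\lceil\tau^{-\nu}\rceil$. Then $s_{\mathcal S}=\infty$, $s_{\mathcal F}=0$, and
$$\theta=\frac{1+\beta^2}{1-\beta^2}\cdot\frac{1-\alpha\beta}{1+\alpha\beta}.$$
On its own, the slow segment has exponent $2$. Next to the fast segment, its exponent falls to $1$ whenever $\beta\ge0$, and exceeds $1$ whenever $\beta<0$. For $\alpha=0.9$ and $\beta=-0.2$ it is about $1.56$.

**White noise and chaos.** If a segment has a flat spectrum, then its threshold is $1$ and its inner product with every spectrum is $1$. Consequently *every* segment has exponent $1$. This applies to independent samples, and equally to the chaotic sequence $\sqrt2\cos(2\pi2^n\omega)$ with $\omega$ uniform on $[0,1]$.

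## 6. Discussion

### 6.1. Parameter selection

Under our assumptions, the fixed bandwidth $\sigma$ does not affect the exponents, and $d$ and $\nu$ act only through the slowness. Longer patches and fewer neighbors make a segment slower. As long as $s_{\mathcal F}=0$, they cannot raise $\chi_{\mathcal S}$ above $\max(1,G_{\mathcal{FF}}/G_{\mathcal{SF}})$.

### 6.2. Related work

The closest work is [14], which supplies the graph, the embedding and the questions. Sharp hitting times for random banded graphs are obtained in [4]. Von Luxburg, Radl and Hein [12] show that, on large neighborhood graphs of independent points and under suitable assumptions, commute times reduce to a function of the degrees. Expansion of high-dimensional geometric graphs on independent points is studied in [11] and [8]. The latter also uses a matrix Chernoff bound after conditioning on some of the points. These models do not contain the competition between time shifts and accidental matches that produces $\chi$.

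The intermediate regime resembles the Newman–Watts small world [13], whose mixing time is determined in [1]. There the shortcuts are independent and their density is a free parameter. Small-world behavior of recurrence networks has been explored numerically [9].

Our proof borrows two devices from random graph theory: sprinkling [2], and the division of a graph into connected pieces before random edges are added [10].

### 6.3. Open questions

We do not resolve factors $N^{o(1)}$, so a subpolynomial contrast may remain when (4.1) fails. We also do not cover short patches, such as those in the experiments of [14]. For $d$ of order $\ln N$ we expect the exponent to depend on more than the spectrum. Images are another open case. A planar grid has only logarithmic resistances, so the analogous exponent should concern the eigenvalues.

## Appendix A. Correlations between patches

Throughout the appendices, $\varepsilon>0$ is small in terms of the model, $\eta=\varepsilon/10$, and $0<\delta\le\eta/20$. The constants $c,C,K$ do not depend on $N$. Constants implied by $O(\varepsilon)$ in an exponent depend only on the model.

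### A.1. Truncation

Let $g=\lceil(\ln N)^{2/\gamma}\rceil$. Define $\tilde X^a_n$ by centering $\mathbb E[X^a_n1_{\{|X^a_n|\le g\}}\mid\xi^a_{n-g},\dots,\xi^a_{n+g}]$. Then $|\tilde X^a_n|\le2g$, and (H1) gives $\|X^a_n-\tilde X^a_n\|_2\le e^{-c\ln^2N}$. Far patches of the truncated signal depend on disjoint sets of innovations.

By interpolation with $L^8$, the approximations in (H1) and above also hold in $L^4$, with smaller constants in the exponents. A joint cumulant of two or four values of $X^a$, with indices of diameter $D$, is therefore $O(e^{-cD^\gamma})$. Indeed, we can split the indices at their largest gap and approximate the two groups by independent variables.

The corresponding cumulants of $\tilde X^a$ vanish when $D>6g$, and otherwise differ from those of $X^a$ by $O(e^{-c\ln^2N})$. Hence the truncated covariances satisfy $\sum_j|\tilde r_a(j)-r_a(j)|\le 1/N$. Expanding in cumulants also gives
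$$\sup_{p,q}\sum_{p',q'}|\operatorname{Cov}(\tilde x_p\tilde x_q,\tilde x_{p'}\tilde x_{q'})|\le C.\tag{A.1}$$

A *dependency graph* for a family of random variables is a graph such that disjoint subfamilies with no edge between them are independent. A *local sum* is a sum of $O(d)$ variables, each of absolute value $O(g^2)$, that have a dependency graph of maximal degree $O(g)$.

**Lemma A.1.** *Let $Y$ be a local sum and $Z=(Y-\mathbb EY)/\sqrt{2d\ln N}$.*

*(a) $\mathbb P(|Y-\mathbb EY|>d/\ln N)\le e^{-\ln^2N}$.*

*(b) For fixed $u$, $\ \ln\mathbb EN^{2uZ}=(u^2\operatorname{Var}(Y)/d+o(1))\ln N$.*

*(c) If $\operatorname{Var}Y\le(G+o(1))d$ and $z>0$, then $\mathbb P(Z\ge z)\le N^{-z^2/G+o(1)}$. For $G=0$ this means smaller than every power of $N$.*

*Proof.* Consider a sum of $M$ variables bounded by $B$, with a dependency graph of maximal degree $D$. Its $p$-th cumulant is at most $2^{p-1}p^{p-2}M(D+1)^{p-1}B^p$ in absolute value [7, §9]. For a local sum this is at most $p!\,(d/g)(Cg^3)^p$. Thus $\operatorname{Var}Y=O(dg^5)$, and for $|\lambda|\le cg^{-3}$,
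$$\ln\mathbb Ee^{\lambda(Y-\mathbb EY)}=\tfrac12\lambda^2\operatorname{Var}Y+O(dg^8|\lambda|^3).$$
For (a), apply Markov's inequality with $\lambda=\pm2\ln^3N/d$. For (b), take $\lambda=u\sqrt{2\ln N/d}$ and use $d\gg g^{16}\ln N$. Part (c) follows from (b) and Markov's inequality. ∎

For $|j|<d$, let $P_j(m,m')=\sum_t\tilde x_{m+t}\tilde x_{m'+t+j}$, where the sum is over $0\le t<d$ with $0\le t+j<d$. Call a set of patches *regular* if, for all $m,m'$ in it and all $j$, this sum is within $d/\ln N$ of its mean. Regularity of a set depends only on the patches in that set.

By Lemma A.1(a), the set of all patches is regular, except with probability smaller than every power of $N$. On this event $\|\tilde{\mathbf x}_n\|^2=(1+o(1))d$, and the distances of the truncated signal satisfy, uniformly,
$$1-\tfrac12\rho^2(n,m)=(1+o(1))\sqrt{2\ln N/d}\;Z_{n,m}.\tag{A.2}$$

With high probability, truncation moves every sample by at most $N^{-30}$, and hence every distance by at most $N^{-20}$. After tie-breaking, two distances from the same patch are within $2N^{-20}$ of each other with total probability $O(N^{-7})$. So the two signals have the same edges with high probability. We use the weights only through their bounds. **From now on we work with the truncated signal** and drop the tildes on $x$.

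### A.2. Moderate deviations

**Lemma A.2.** *Fix $z>0$. Let $\mathcal U$ be a set of patches, and let $n,n'\in\Lambda_a$, possibly equal, be far from all of $\mathcal U$. Condition on the patches of $\mathcal U$, and suppose that they are regular. The following estimates hold uniformly.*

*(a) If $m\in\mathcal U\cap\Lambda_b$, then $\mathbb P(Z_{n,m}\ge z)=N^{-z^2/G_{ab}+o(1)}$.*

*(b) If $m,m'\in\mathcal U\cap\Lambda_b$ are far and $G_{ab}>0$, then $\mathbb P(Z_{n,m}\ge z,\ Z_{n',m'}\ge z)=N^{-2z^2/G_{ab}+o(1)}$.*

*(c) If $k$ is fixed and $m_1,\dots,m_k\in\mathcal U$ are pairwise far, then $\mathbb P(\min_iZ_{n,m_i}\ge z)\le N^{-kz^2/G_a+o(1)}$.*

*Proof.* Conditionally, fixed linear combinations of the inner products are centered local sums, and
$$\operatorname{Cov}\big(\langle\mathbf x_n,\mathbf x_m\rangle,\langle\mathbf x_{n'},\mathbf x_{m'}\rangle\big)=\sum_j\tilde r_a(n'-n+j)P_j(m,m').$$
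If $m$ and $m'$ are far, then $\mathbb EP_j(m,m')=0$, and this covariance is $O(d/\ln N)$.

Now let $n=n'$ and $m=m'$, and suppose that $m$ has $d_1$ samples in segment $b$ and $d-d_1$ in segment $b'$. The same formula gives the variance $d_1G_{ab}+(d-d_1)G_{ab'}+o(d)\le(G_a+o(1))d$.

Part (c), and part (a) when $G_{ab}=0$, now follow from Lemma A.1(c). In the other cases, Lemma A.1(b) shows that the normalized log-Laplace transform converges to $G_{ab}\|u\|^2$. The Gärtner–Ellis theorem [6, Theorem 2.3.6] then gives a large deviation principle with speed $\ln N$ and rate $\|z\|^2/G_{ab}$. This applies along every sequence of indices and regular realizations, which gives uniformity. ∎

The next lemma limits the dependence caused by overlap.

**Lemma A.3.** *There is $K$ such that the following holds with probability at least $1-N^{-20}$. For every $n$, every interval of length $20d$ contains at most $K$ indices $m$ with $|Z_{n,m}-\mathbb EZ_{n,m}|>\delta/4$.*

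*Proof.* For distinct $m_1,\dots,m_k$, the local sum $\sum_i\langle\mathbf x_n,\mathbf x_{m_i}\rangle$ consists of $kd$ products $x_px_q$ with distinct ordered pairs $(p,q)$. By (A.1) its variance is at most $Ckd$, with $C$ independent of $k$. So $k$ deviations of the same sign occur with probability at most $N^{-k\delta^2/(16C)+o(1)}$. There are $N^{2+o(1)}$ choices of $n$ and of the $m_i$ within one interval. It suffices to take $k$ large and $K=2k$. ∎

**Lemma A.4 (counting).** *Suppose that each patch of a set $\mathcal A$ may succeed, and that any $k$ pairwise far patches all succeed with probability at most $p^k$. For every $\alpha>0$ there is $K$ such that, with probability at least $1-N^{-30}$, the number of successes is at most*
$$(4d+1)(K+N^\alpha|\mathcal A|p).$$
*If every success $m$ is far from a given patch $n$ and has $Z_{n,m}\ge1/2$, then on the event of Lemma A.3 the factor $4d+1$ can be replaced by a constant.*

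*Proof.* There are $k$ pairwise far successes with probability at most $(e|\mathcal A|p/k)^k$. For $k\ge K+N^\alpha|\mathcal A|p$ this is at most $(eN^{-\alpha})^K$. Every success is near a member of a maximal pairwise far set of successes. For the last assertion, note that $\mathbb EZ_{n,m}=0$ for far patches. ∎

## Appendix B. The edges of the patch-graph

To avoid infinite thresholds, put $t_a=\min(T_a,3\max_bG_b)^{1/2}$. Then $t_a^2\ge G_a\ge1$.

**Lemma B.1.** *Fix $k$. On an event $\Omega$ of probability at least $1-N^{-19}$, the following hold for all $a$ and all $n\in\Lambda_a$.*

1. *If $n$ selects $m$, then $Z_{n,m}\ge t_a-\delta$.*
2. *If $t_a^2=T_a$, then $n$ selects every $m\ne n$ with $Z_{n,m}\ge t_a+\delta$.*
3. *If $s_a>0$, then $n$ selects $n-1$ and $n+1$.*
4. *If $s_a=0$, then $n$ selects at least $k$ far patches.*

*Moreover, every vertex of $\Gamma$ has at most $\Delta=N^{3\delta}$ neighbors.*

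*Proof.* We work on the events of regularity and of Lemma A.3. By (A.2), patches on opposite sides of a gap of width $\delta/2$ in $Z$, at a bounded level, are ranked in the order of their $Z$ values. For near patches, $\mathbb EZ_{n,n+j}=\tilde r_a(j)\sqrt{d/(2\ln N)}$.

(1) It suffices to find $\nu$ other patches with $Z_{n,m}\ge t_a-\delta/2$. If $t_a^2\le s_a$, then (H3) provides $\nu+K$ lags with $\mathbb EZ_{n,n+j}\ge t_a-\delta/4$, and Lemma A.3 applies. Otherwise $t_a^2=G_{ab}$ for some $b$. Condition on $\mathbf x_n$, and take $N^{1-o(1)}$ patches of $\Lambda_b$ that are far from $n$ and from each other. By Lemma A.2(a) they reach the level independently, each with probability at least $N^{-1+c\delta}$. Since $\nu=N^{o(1)}$, Chernoff's bound gives the claim.

(2) It suffices to show that fewer than $\nu$ other patches have $Z_{n,m}\ge t_a+\delta/2$. For any fixed $k'$, (H3) shows that fewer than $\nu-k'$ nonzero lags have mean at least $t_a+\delta/4$. By Lemma A.3, only boundedly many other near patches or boundary patches reach the level. Given $\mathbf x_n$, a far interior patch does so with probability at most $N^{-1-c\delta}$. Lemma A.4 bounds the number of these by a constant. Now take $k'$ large.

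(3) By regularity, $1-\rho^2(n,m)/2$ equals $r_a(m-n)+o(1)$ for near $m$, and $o(1)$ for far $m$. Only finitely many lags satisfy $r_a(j)\ge r_a(1)/2$, and $\nu\to\infty$.

(4) Fewer than $\nu-k-K$ nonzero lags have mean at least $1/4$. By (1) and Lemma A.3, $n$ selects at most $\nu-k$ near patches.

Finally, fix any patch $m$. Apart from $\nu+4d+|\mathcal B|$ vertices, its neighbors are far interior patches that select it. By (1) and Lemma A.2(c), these are among the successes of a trial with $p\le N^{-1+2\delta+o(1)}$, conditionally on $\mathbf x_m$. Lemma A.4 gives the degree bound. ∎

Suppose that $\theta_{ab}<2$, and put $z=\min(t_a,t_b)+\delta$. A far pair in $\Lambda_a\times\Lambda_b$ with $Z_{n,m}\ge z$ will be called a *link*. The smaller of $T_a$ and $T_b$ is not affected by the cap in the definition of $t$. So on $\Omega$ every link is an edge, and
$$\theta_{ab}\le z^2/G_{ab}\le\theta_{ab}+5\delta.\tag{B.1}$$
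By Markov's inequality, for any $\sigma$-field $\mathfrak F$ we have, with high probability,
$$\mathbb P(\Omega^c\mid\mathfrak F)\le N^{-10}.\tag{B.2}$$

**Lemma B.2.** *With high probability:*

*(a) at most $N^{2-\chi_a+6\delta}$ edges between far patches have an endpoint in $\Lambda_a$;*

*(b) if $a\ne b$ and $\theta_{ab}<2$, at least $N^{2-\theta_{ab}-10\delta}$ edges join $\Lambda_a$ to $\Lambda_b$.*

*Proof.* (a) On $\Omega$, an edge between $\Lambda_a$ and $\Lambda_b$ has $Z\ge\min(t_a,t_b)-\delta$. A far pair satisfies this with probability at most $N^{-(1-2\delta)\chi_a+o(1)}$. Apply Markov's inequality, and add the at most $|\mathcal B|\Delta$ edges that meet the boundary.

(b) Condition on the patches of $\Lambda_b$, assuming that they are regular and that (B.2) holds. The number $D_n$ of links at $n\in\Lambda_a$ satisfies
$$N^{1-\theta_{ab}-5\delta-o(1)}\le\mathbb ED_n\le\Delta\,\mathbb P(D_n\ge1)+N^{-9}.$$
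Thus $\mathbb P(D_n\ge1)\ge N^{1-\theta_{ab}-9\delta}$. These events are independent for $N^{1-o(1)}$ pairwise far values of $n$, and Chernoff's bound applies. ∎

## Appendix C. Bounding the commute times

Say that a set $\mathcal A$ of patches *has scale $\ell$* if, for every $f$, there is a number $c$ such that
$$\max_{\mathcal A}(f-c)^2\le\ell N^{O(\varepsilon)}\mathcal E(f),\qquad\sum_{\mathcal A}(f-c)^2\le\ell^2N^{O(\varepsilon)}\mathcal E(f).\tag{C.1}$$
For $\ell=1$ the second inequality implies the first. The main estimate is the following.

**Proposition C.1.** *With high probability, each $\Lambda_a$ has scale $N^{\chi_a-1}$.*

We set aside a small part of the signal, build connected groups of patches without it, and then use it to join the groups.

In each $\Lambda_a$, reserve an interval $\mathcal R_a$ of $\lfloor N^{1-\eta}\rfloor$ patches, one third of the way along. Let $\mathcal U$ be the set of patches far from all reserved ones. Let $\mathcal U'\subset\mathcal U$ be the set of interior patches at distance more than $4d$ from them. The $\sigma$-field $\mathfrak F$ generated by the patches of $\mathcal U$ and the tie-breaking variables is independent of the reserved patches.

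### C.1. Joining the groups

Write $\operatorname{osc}_Jf=\max_Jf-\min_Jf$.

**Lemma C.2.** *Let $\theta=\theta_{ab}<2$, $\ell=\lceil N^{\theta-1}\rceil$ and $h=\lceil\ell N^\varepsilon\rceil$. Suppose that, on an event of $\mathfrak F$ of high probability, we are given $q$ disjoint $\mathfrak F$-measurable groups $J\subset\Lambda_b\cap\mathcal U$ of size $h$, with $qh\ge|\Lambda_b|/2$. Then there are disjoint intervals $I\subset\mathcal R_a$ of length $\ell$ such that, with high probability, every $f$ satisfies*
$$\min_c\sum_J\max_J(f-c)^2\le N^{O(\varepsilon)}\Big(\mathcal E(f)+\sum_I(\operatorname{osc}_If)^2+\sum_J(\operatorname{osc}_Jf)^2\Big).$$

*Proof.* Choose $N^{1-\eta-o(1)}/\ell$ intervals $I$ that are far from one another. Condition on $\mathfrak F$, assuming that $\mathcal U$ is regular and that (B.2) holds. We consider only links from the intervals to the groups.

*Step 1: the number of links.* Apply Lemma A.4, using Lemma A.2(a) and (B.1). At most $N^\delta$ patches of each $I$ have a link, and at most $N^{\varepsilon-\eta+\delta}$ reserved patches are linked to each $J$. On $\Omega$ each patch has at most $\Delta$ links. So, except with conditional probability $2N^{-10}$, every $I$ has at most $H=N^\eta$ links and every $J$ has at most $N^\varepsilon$.

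*Step 2: expansion.* Let $J(m)$ be the group containing $m$. For $v\in\mathbb R^q$, put
$$Q_I(v)=\sum(v_{J(m)}-v_{J(m')})^2,$$
where the sum is over ordered pairs of links $(n,m),(n',m')$ from $I$. If $I$ has more than $H$ links, put $Q_I=0$ instead. These quadratic forms are conditionally independent and positive semidefinite. They vanish on constants and have norm at most $2H^2$.

Two distinct groups contain at least $h^2/2$ far pairs $(m,m')$. Fix such a pair and any $n,n'\in I$. By Lemma A.2(b) and Step 1, the corresponding term occurs in $Q_I$ with probability at least $N^{-2\theta-11\delta}$. Writing $\bar v$ for the mean of $v$, we obtain
$$\sum_I\mathbb EQ_I(v)\ge\frac{N^{1-\eta-o(1)}}{\ell}\,\ell^2h^2q\,N^{-2\theta-11\delta}\sum_J(v_J-\bar v)^2\ge N^{8\eta}\sum_J(v_J-\bar v)^2.$$

We now use the matrix Chernoff inequality [15]. It concerns independent positive semidefinite matrices of dimension at most $q$ and norm at most $B$, whose expected sum has least eigenvalue at least $\mu$. It states that their sum has least eigenvalue at least $\mu/2$, except with probability $qe^{-\mu/(8B)}$. Applied on the orthogonal complement of the constants, it gives with high probability
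$$\sum_J(v_J-\bar v)^2\le\sum_IQ_I(v)\quad\text{for all }v.$$

*Step 3: comparison with the energy.* Let $v_J$ be the value of $f$ at one point of $J$. Each term of $Q_I(v)$ is at most five times
$$(\operatorname{osc}_{J(m)}f)^2+(f(m)-f(n))^2+(\operatorname{osc}_If)^2+(f(n')-f(m'))^2+(\operatorname{osc}_{J(m')}f)^2 .$$
Each link is an edge and occurs in at most $2H$ terms. Each group receives at most $N^\varepsilon$ links. Summing, and using $\max_J(f-\bar v)^2\le2(v_J-\bar v)^2+2(\operatorname{osc}_Jf)^2$, proves the lemma. ∎

### C.2. Building the groups

When $s_a>0$, consecutive patches are joined, so time intervals can serve as groups. When $s_a=0$ there may be no such edges, and we need a substitute.

**Lemma C.3.** *There is an $\mathfrak F$-measurable graph $\Gamma_0$ on $\mathcal U'$ that joins distinct segments $a,b$ only if $\theta_{ab}=1$. With high probability it is a subgraph of $\Gamma$, and all its components have at least $N^{1/4}$ vertices.*

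*Proof.* If $s_a>0$, join the consecutive patches of $\Lambda_a\cap\mathcal U'$. These edges belong to $\Gamma$ on $\Omega$, and form two paths of length at least $cN$.

Let $s_a=0$ and $n\in\Lambda_a\cap\mathcal U'$, so that $t_a^2=G_a$. Call a patch far from $n$ *admissible* if it lies in $\Lambda_b\cap\mathcal U'$ for some $b$ with $G_{ab}=G_a$. Such a $b$ has $\theta_{ab}=1$.

With high probability, for every such $n$, at most a constant number $K$ of far inadmissible patches have $Z_{n,m}\ge t_a-\delta$. For boundary patches this is Lemma A.3. For the $O(N^{1-\eta})$ interior patches outside $\mathcal U'$, and for segments with $G_{ab}<G_a$, it is Lemma A.4 with $|\mathcal A|p\le N^{-c}$.

Join $n$ in $\Gamma_0$ to the admissible patches among its $\nu-K$ nearest neighbors *within $\mathcal U$*. This rule is $\mathfrak F$-measurable. Patches outside $\mathcal U$ are far from $n$ and inadmissible, so $n$ selects at most $K$ of them. Hence these edges belong to $\Gamma$.

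By Lemma B.1(4), there are at least $k-2K$ such edges at $n$, where $k$ is arbitrary. By Lemma A.3, we can extract any prescribed number $k_1$ of their other endpoints at mutual distances greater than $4d$. Choose $k_1$ so that a binomial variable with parameters $(k_1,1/4)$ is at least $24$ with probability at least $1/2$.

Suppose that a component has fewer than $N^{1/4}$ vertices. It then meets only segments of slowness zero. Let $P$ be a maximal pairwise far subset of it, and color each point of $P$ red independently with probability $1/2$. Let $\mathcal Y$ be the set of patches that are near some point of $P$ and far from all red points.

A vertex of the component is near one or two points of $P$, so it lies in $\mathcal Y$ with probability at least $1/4$. For the $k_1$ extracted neighbors of $n\in P$, these events are independent of one another and of the color of $n$. Some coloring therefore has a red subset $P'$, with $|P'|\ge|P|/4$, such that:

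$(*)$ every $n\in P'$, say in $\Lambda_a$, has $24$ pairwise far patches $m\in\mathcal Y$ with $Z_{n,m}\ge t_a-\delta$.

Now fix $P$, the coloring and $P'$ deterministically, with $|P|=j\le N^{1/4}$. Condition on the patches of $\mathcal Y$, assumed regular. The conditions in $(*)$ are independent for different $n$. By Lemma A.2(c), each has probability at most
$$|\mathcal Y|^{24}N^{-24(1-2\delta)+o(1)}\le N^{-12}.$$
So $(*)$ has probability at most $N^{-3j}$. There are at most $(3N)^j$ choices, and $\sum_{j\ge1}(3N)^jN^{-3j}\to0$. ∎

### C.3. Proof of Proposition C.1

In each case below it suffices to treat $\Lambda_a\cap\mathcal U'$. Indeed, we may repeat the argument with the reserved intervals placed two thirds of the way along. The two resulting sets cover $\Lambda_a$ and share at least $cN$ patches. Comparing their constants on this overlap gives (C.1) for the union.

*Case 1: $\chi_a=1$.* Partition $\Gamma_0$, in an $\mathfrak F$-measurable way, into connected *cells* with sizes between $N^{2\varepsilon}$ and $N^{3\varepsilon}$. To do so, root a spanning tree of each component and repeatedly remove a minimal descendant subtree with at least $N^{2\varepsilon}$ vertices. Attach the final remainder to an adjacent piece. The degree bound $\Delta$ controls the sizes.

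Let $\mathcal C$ be the set of segments that can be reached from $a$ through pairs with $\theta_{bb'}=1$. A cell that meets a segment of $\mathcal C$ meets no segment outside $\mathcal C$.

For $b\in\mathcal C$, split the part of each cell lying in $\Lambda_b$ into groups of size $h=\lceil N^\varepsilon\rceil$ and a remainder smaller than $h$. Let $\mathcal W_b$ be the union of the cells that contain such a group. The groups cover all but $O(N^{1-\eta})$ patches of $\Lambda_b$. Every cell that meets $\mathcal C$ lies in some $\mathcal W_b$, because $N^{2\varepsilon}\ge Ah$.

The squared oscillation of $f$ on a cell is at most $CN^{3\varepsilon}$ times its energy inside that cell. Each $b\in\mathcal C$ has a partner $b'$, possibly itself, with $\theta_{b'b}=1$. Apply Lemma C.2 to this pair. The intervals $I$ are single points, so we obtain numbers $c_b$ with
$$\sum_{\mathcal W_b}(f-c_b)^2\le N^{O(\varepsilon)}\mathcal E(f).\tag{C.2}$$

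It remains to compare the $c_b$. Let $b\ne b'$ and $\theta_{bb'}=1$. Lemma B.2(b) gives $N^{1-10\delta}$ edges between $\Lambda_b$ and $\Lambda_{b'}$. All but $O(\Delta N^{1-\eta})$ of them join some $n\in\mathcal W_b$ to some $m\in\mathcal W_{b'}$. For these edges,
$$(c_b-c_{b'})^2\le3\big[(c_b-f(n))^2+(f(n)-f(m))^2+(f(m)-c_{b'})^2\big].$$
Summing, and using (C.2) and the degree bound, gives $N(c_b-c_{b'})^2\le N^{O(\varepsilon)}\mathcal E(f)$. We may therefore use a single constant in (C.2) for all $b\in\mathcal C$. Thus $\Lambda_a\cap\mathcal U'$ has scale $1$.

*Case 2: $1<\chi_a<2$.* A segment of slowness zero has exponent $1$, so $s_a>0$. Choose $b$ with $\theta_{ab}=\chi_a$. We apply Lemma C.2 with the intervals $I$ in $\mathcal R_b$ and the groups in $\Lambda_a$.

As groups, take consecutive intervals of length $h$ filling the two parts of $\Lambda_a\cap\mathcal U'$, up to remainders shorter than $h$. Consecutive patches are joined, so $\sum_J(\operatorname{osc}_Jf)^2\le Ch\,\mathcal E(f)$. If $s_b>0$, then likewise $\sum_I(\operatorname{osc}_If)^2\le C\ell\,\mathcal E(f)$. If $s_b=0$, Case 1 bounds this sum by $N^{O(\varepsilon)}\mathcal E(f)$. Hence, for some $c$,
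$$\sum_J\max_J(f-c)^2\le\ell N^{O(\varepsilon)}\mathcal E(f).$$
This bound persists when each remainder is merged with the adjacent group. It gives the first inequality in (C.1), and multiplying by $2h$ gives the second.

*Case 3: $\chi_a=2$.* Again $s_a>0$. The Cauchy–Schwarz inequality along the path of consecutive patches shows that $\Lambda_a$ has scale $N$. ∎

### C.4. Proof of Theorem 4.2

By Proposition C.1, $\Lambda_a$ lies in one component, and resistances within it are at most $N^{\chi_a-1+O(\varepsilon)}$. This component has volume $N^{1+o(1)}$. If $a\ne b$ and $\theta_{ab}<2$, Lemma B.2(b) provides an edge between $\Lambda_a$ and $\Lambda_b$, and we use the triangle inequality for resistances. Since $\varepsilon$ is arbitrary, this proves part 1.

For part 2, assume that $\chi_a=\chi$. If $\chi=1$, testing with the indicator of $n$ gives $R_{n,m}\ge1/\Delta$ for all $m\ne n$.

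If $\chi>1$, let $\ell=\lfloor N^{\chi-1-7\delta}\rfloor$. Call $n$ *isolated* if $[n-2\ell,n+2\ell]$ lies in $\Lambda_a$ and contains no endpoint of an edge between far patches. By Lemma B.2(a), all but $O(N^{1-\delta})$ patches of $\Lambda_a$ are isolated.

For an isolated $n$, the tent function $\tau_n(m)=\max(\ell-|m-n|,0)$ varies across at most $8d\ell$ edges, by at most $2d$ on each. So
$$\mathcal E(\tau_n)\le32d^3\ell.\tag{C.3}$$
It follows that $R_{n,m}\ge\ell/(32d^3)$ whenever $|m-n|\ge\ell$. Multiplying by the volume proves part 2. ∎

## Appendix D. Proof of Theorem 4.4

Put $u_k=\phi_k/\sqrt\pi$. These functions are orthonormal in $L^2(\pi)$, are orthogonal to the constants, and satisfy $\mathcal E(u_k)=V(1-\lambda_k)$. By definition,
$$\kappa_a'=\frac2{|\Lambda_a|-1}\sum_{k\le d'}\frac1{1-\lambda_k}\min_c\sum_{\Lambda_a}(u_k-c)^2.\tag{D.1}$$
The upper bound follows from the second inequality in (C.1). We prove the lower bound in three steps.

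*Step 1: the eigenvalues are close to one.* In a segment of exponent $\chi$, take $cN/\ell\ge cN^{2-\chi+7\delta}$ isolated patches at mutual distances greater than $4\ell$, with $\ell$ as in section C.4. Their tent functions have disjoint supports, and no edge joins two supports. By (C.3), each satisfies $\mathcal E(\tau)\le N^{o(1)}\ell^{-2}\sum_n\mathbf D_{n,n}\tau(n)^2$.

The graph has at most $A+|\mathcal B|=N^{o(1)}$ components. The min-max principle therefore gives
$$1-\lambda_k\le\mu:=N^{-2(\chi-1)+15\delta}\qquad(k\le d').$$

*Step 2: the boundary carries no mass.* A component contained in $\mathcal B$ has $N^{o(1)}$ vertices, and hence spectral gap at least $N^{-o(1)}$. So $u_k$ vanishes on it.

Any other boundary patch reaches some $\Lambda_a$ in at most $|\mathcal B|$ steps. The squared mean of $u_k$ over $\Lambda_a$ is at most $V/|\Lambda_a|=N^{o(1)}$. Using the first inequality in (C.1) and $\pi_n\le(\Delta+1)/N$, we find
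$$\sum_{n\in\mathcal B}\pi_nu_k(n)^2\le N^{-1+O(\varepsilon)}\big(1+N^{\chi-1}V\mu\big)=o(1).$$

*Step 3: the eigenvectors vary within the segments.* Let $e_a=1_{\Lambda_a}/\sqrt{\pi(\Lambda_a)}$. Bessel's inequality for the family $1,u_1,\dots,u_{d'}$ gives $\sum_k\langle u_k,e_a\rangle_\pi^2\le1-\pi(\Lambda_a)$. Summing over $a$, and using Step 2 and $d'\ge A$, we obtain
$$\sum_k\sum_a\min_c\sum_{n\in\Lambda_a}\pi_n(u_k(n)-c)^2\ge(1-o(1))d'-(A-1)\ge\frac{d'}{2A}.$$
With (D.1), Step 1 and the bound on $\pi_n$, this gives $\sum_a\kappa_a'\ge d'N^{2(\chi-1)-O(\varepsilon)}$. By the upper bound, the segments with $\chi_a<\chi$ contribute a negligible part of this sum. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## References

[1] L. Addario-Berry and T. Lei, The mixing time of the Newman–Watts small-world model, *Adv. in Appl. Probab.* 47 (2015), 37–56.

[2] M. Ajtai, J. Komlós and E. Szemerédi, Largest random component of a $k$-cube, *Combinatorica* 2 (1982), 1–7.

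[3] M. S. Bartlett, Some aspects of the time-correlation problem in regard to tests of significance, *J. Roy. Statist. Soc.* 98 (1935), 536–543.

[4] S. Chakraborty, K. Luh and R. P. Singh, Band random graphs: connectivity, geometry, and transport, arXiv:2610.42107.

[5] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari, The electrical resistance of a graph captures its commute and cover times, *Proc. STOC*, 1989.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[7] V. Féray, P.-L. Méliot and A. Nikeghbali, *Mod-$\phi$ Convergence: Normality Zones and Precise Deviations*, Springer, 2016; arXiv:1304.2934.

[8] M. Fernandez V and Y. Zhu, Spectral concentration and recovery in sparse high-dimensional random geometric graphs, arXiv:2607.14304.

[9] R. Jacob, K. P. Harikrishnan, R. Misra and G. Ambika, Can recurrence networks show small world property?, arXiv:1509.04528.

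[10] M. Krivelevich, D. Reichman and W. Samotij, Smoothed analysis on connected graphs, *SIAM J. Discrete Math.* 29 (2015), 1654–1669.

[11] S. Liu, S. Mohanty, T. Schramm and E. Yang, Local and global expansion in random geometric graphs, *Proc. STOC*, 2023.

[12] U. von Luxburg, A. Radl and M. Hein, Hitting and commute times in large random neighborhood graphs, *J. Mach. Learn. Res.* 15 (2014), 1751–1798.

[13] M. E. J. Newman and D. J. Watts, Renormalization group analysis of the small-world network model, *Phys. Lett. A* 263 (1999), 341–346.

[14] K. M. Taylor and F. G. Meyer, A random walk on image patches, arXiv:1107.0414.

[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012), 389–434.
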